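# Feasible Zeroth-Order Methods with Near-Optimal Sample Complexity for Nonconvex–PŁ Minimax Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic minimax problem with decision-dependent distributions (SMDD), samples are obtained by deploying decisions. For nonconvex–strongly concave SMDD of dimension $d$ and condition number $\kappa$, Luo and Liu give bounds of $\mathcal O(\kappa^2\epsilon^{-2})$ iterations and $\mathcal O(d^2\kappa^4\epsilon^{-6})$ samples for finding an $\epsilon$-stationary point. Their method deploys decisions outside the constraint set. We replace strong concavity by the Polyak–Łojasiewicz (PŁ) condition, deploy only feasible decisions, and lower both bounds. On any compact convex set, our method needs, to leading order, $\mathcal O(\kappa\epsilon^{-2})$ iterations and $\widetilde{\mathcal O}(d^2\kappa\chi^2\epsilon^{-6})$ samples. Here $\chi\in[1,\kappa]$ measures the nonconcavity of the inner problem and equals $1$ in the concave case. Once $\chi$ exceeds an absolute constant, we prove a matching sample lower bound in high dimension for all randomized algorithms, feasible or not. In particular, general nonconvex–PŁ SMDD has sample complexity $\widetilde\Theta(d^2\kappa^3\epsilon^{-6})$ for small $\epsilon$ and large $d$.

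**Keywords:** Zeroth-order methods, stochastic minimax problems, decision-dependent distributions, PŁ condition, feasible sampling, lower bounds.

## 1 Introduction

Prices, routing policies and classifiers change the data on which they are later judged. When two parties with opposite goals make such decisions, a natural model is the SMDD

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}F(x,y):=\mathbb E_{\xi\sim\mathcal D(x,y)}[f(x,y,\xi)],\tag{1}$$

where $\mathcal Y\subset\mathbb R^{d_2}$ is known and the distribution map $\mathcal D$ is unknown. A sample from $\mathcal D(x,y)$ is obtained by deploying $(x,y)$.

Wood and Dall'Anese [17] introduced this model and analyzed a zeroth-order method for the strongly convex–strongly concave case. Gao and Liu [6] treat nonconvex–(strongly) concave and nonconvex–PŁ objectives under a location-scale model for $\mathcal D$. The closest work is that of Luo and Liu [12], who need no model for $\mathcal D$. Their best result [12, Theorem 2(i)] states $\mathcal O(\kappa^2\epsilon^{-2})$ iterations and $\mathcal O(d^2\kappa^4\epsilon^{-6})$ samples under strong concavity.

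That theorem leaves three issues. Concavity of $F$ depends on the unknown map and does not follow from concavity of $f$. The perturbed decisions may leave $\mathcal Y$, although smoothness is assumed only on $\mathbb R^{d_1}\times\mathcal Y$. Finally, no lower bound accompanies the rate. Our contributions address these issues.

- We construct a gradient estimator that samples only inside a given convex set. Its cost is quadratic in the dimension, up to logarithms, whatever the shape of the set.

- We propose Feasible Proximal Zeroth-Order Stochastic Gradient Descent Ascent (FP-ZO-SGDA). Under a PŁ condition, its leading-order complexity is $\mathcal O(\kappa\epsilon^{-2})$ iterations and $\widetilde{\mathcal O}(d^2\kappa\chi^2\epsilon^{-6})$ samples (Theorem 1). Both improve on [12] even with no concavity at all.

- For $\chi$ above an absolute constant, every randomized algorithm needs $\Omega(d^2\kappa\chi^2\epsilon^{-6})$ samples and $\Omega(\chi\epsilon^{-2})$ sampling rounds in high dimension (Theorem 2). On the general PŁ class, FP-ZO-SGDA is therefore near-optimal in samples and optimal in iterations.

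Two further lines of work supply benchmarks and several of our tools.

**Minimax Optimization with Gradient Access.** With stochastic gradients, $\mathcal O(\kappa\epsilon^{-4})$ calls suffice under strong concavity [21]; see [20, 23] for lower bounds against zero-respecting algorithms. For unconstrained nonconvex–PŁ problems, Yang et al. [18] obtain $\mathcal O(\kappa\epsilon^{-2})$ exact or $\mathcal O(\kappa^2\epsilon^{-4})$ stochastic gradient calls. Pan and Li [14] show that the former is optimal for deterministic methods. These oracles are unavailable in (1). We use proximal terms in both variables, as Zheng et al. [22] do. We also use the observation of Devolder et al. [4] that a gradient at a nearby point is an inexact oracle. Our hard instance draws on the randomly rotated chains of Carmon et al. [3] and the PŁ chains of [14, 19].

**Optimization from Noisy Function Values.** For smooth decision-dependent minimization, $\mathcal O(d^2\epsilon^{-6})$ samples suffice [8, 11], and [11] asks for lower bounds. In smooth strongly convex bandit problems, the feasible methods of [7, 9] lose a power of $d$ on general sets when the optimum lies on the boundary. We avoid such a loss by combining spherical smoothing [5] and orthogonal directions [10] with a theorem of Bizeul and Klartag [2]. Our lower bound uses an idea of Rajaraman and Han [15], who hide the informative queries in a tube around the graph of a random matrix.

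Section 2 gives the assumptions and the estimator. Section 3 presents and analyzes FP-ZO-SGDA. Section 4 proves the lower bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal P_{\mathcal Y}$ for projection, and $N_{\mathcal Y}(y)$ for the normal cone. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in the problem parameters. Put $d=d_1+d_2$ and $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$. We seek $\bar x$ with $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon^2$.

**Assumption 1.** The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2.** On $\mathbb R^{d_1}\times\mathcal Y$, each deployment returns a fresh sample, and $\mathbb E_{\xi\sim\mathcal D(x,y)}(f(x,y,\xi)-F(x,y))^2\le\sigma^2$.

**Assumption 3.** The gradient $\nabla F$ is $L$-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y$. For some $\rho\in[0,L]$ and every $x$, the function $F(x,\cdot)-\frac\rho2\|\cdot\|^2$ is concave on $\mathcal Y$.

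**Assumption 4.** The set $\mathcal Y$ is compact and convex with diameter at most $D$. For some $\tau\in(0,L]$,

$$\operatorname{dist}\big(\nabla_yF(x,y),N_{\mathcal Y}(y)\big)^2\ge2\tau\big(\Phi(x)-F(x,y)\big)\qquad(x\in\mathbb R^{d_1},\ y\in\mathcal Y).$$

The second part of Assumption 3 always holds with $\rho=L$, so it only names a parameter. If $F(x,\cdot)$ is $\tau$-strongly concave, we may take $\rho=0$, and Assumption 4 holds. Indeed, for a maximizer $y^*$ and any $v\in N_{\mathcal Y}(y)$,

$$\Phi(x)-F(x,y)\le\langle\nabla_yF-v,y^*-y\rangle-\tfrac\tau2\|y^*-y\|^2\le\|\nabla_yF-v\|^2/(2\tau).$$

Thus the setting of [12] is included. Define

$$\lambda=\max\{\rho,\tau\},\qquad\kappa=L/\tau,\qquad\chi=\lambda/\tau,\qquad\Lambda=L/\lambda=\kappa/\chi.$$

By passing to its affine hull, we assume that $\mathcal Y$ has nonempty interior.

### 2.1 Feasible Gradient Estimators

Let $u$ be uniform on the unit sphere of $\mathbb R^k$. For a convex body $S'$ with the origin in its interior, let $M(S')$ and $M^*(S')$ be the means at $u$ of its gauge and support function. We use three known results.

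**(F1)** There is an absolute constant $\alpha_0$ such that every convex body in $\mathbb R^k$ has an invertible affine image $S'$ with $M(S')M^*(S')\le C\log^{\alpha_0}(2k)$. The isotropic position has this property ([2], building on [13]).

**(F2)** A 1-Lipschitz function on the unit sphere, or on $SO(k)$ with the Frobenius metric, deviates from its mean with subgaussian norm at most $C/\sqrt k$ [16, Chapter 5].

**(F3)** If all unit-direction marginals of a centered random vector $X$ have subgaussian norm at most $K$, then $(\mathbb E\|X\|_*^2)^{1/2}\le CK\,\mathbb E\|g\|_*$ for every norm $\|\cdot\|_*$. Here $g$ is standard Gaussian. This is Talagrand's comparison theorem [16, Section 8.6].

A gauge or support function $H\ge0$ with Lipschitz constant $K$ satisfies $H(u)\ge K\langle u,v\rangle_+$ for some unit vector $v$. Together with (F2), this gives

$$K\le C\sqrt k\,\mathbb EH(u),\qquad\mathbb P\big(H(u)>(1+t)\mathbb EH(u)\big)\le2e^{-ct^2}.\tag{2}$$

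Let $\mathcal C\subset\mathbb R^k$, $k\le d$, be closed and convex with nonempty interior. Let $\varphi$ have an $L$-Lipschitz gradient on $\mathcal C$, and let $\hat\varphi$ denote fresh unbiased evaluations with variance at most $\sigma^2$. For $y\in\mathcal C$ and a tolerance $\delta\in(0,\sigma]$, set

$$\mu=\sqrt{\delta/L},\qquad S=\{y'\in\mathcal C:\|y'-y\|\le\mu\},\qquad\|h\|_S=\max_{y'\in S}|\langle h,y'-y\rangle|.$$

Convexity implies

$$|\langle h,y'-y\rangle|\le\|h\|_S\,(1+\|y'-y\|/\mu)\qquad(y'\in\mathcal C).\tag{3}$$

Given a batch parameter $b$, let $\pi_0=(2d\kappa b)^{-C_1}$ for a large absolute constant $C_1$. Choose $o$ and $A$ so that $S'=A^{-1}(S-o)$ is the body in (F1), dilated to have $M(S')=c/\sqrt{\log(1/\pi_0)}$. By (2),

$$\mathbb P(u\notin S')\le\pi_0,\qquad\omega:=2M^*(S')\le C\log^{\alpha_0+1/2}(2d\kappa b).$$

Draw $b$ independent Haar orthonormal bases $U_j=(u_{j1},\dots,u_{jk})$. Before deploying anything, redraw them until all points $o\pm Au_{ji}$ lie in $S$. A draw is rejected with probability at most $2kb\pi_0\le1/2$. The estimator is

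$$\hat g=\frac1bA^{-\top}\sum_{j=1}^b\sum_{i=1}^k\frac{\hat\varphi(o+Au_{ji})-\hat\varphi(o-Au_{ji})}{2}\,u_{ji}.\tag{4}$$

It uses $2kb$ samples, all at feasible points. Computing $o$ and $A$ requires no samples.

## 3 FP-ZO-SGDA: Algorithm and Convergence Analysis

Section 3.1 states the method, and Section 3.2 bounds its complexity.

### 3.1 FP-ZO-SGDA algorithm

For centers $z\in\mathbb R^{d_1}$ and $\zeta\in\mathcal Y$, define

$$K(x,y)=F(x,y)+L\|x-z\|^2-\lambda\|y-\zeta\|^2.$$

This function is $L$-strongly convex in $x$ and $\lambda$-strongly concave in $y$. Put

$$\eta=\frac1{40\Lambda},\qquad\theta=1-\frac\eta8,\qquad n_0=\lceil1600\Lambda\rceil,\qquad n_1=\lceil48\chi\rceil.$$

An *iteration with accuracy* $(\delta,s)$ applies (4) to $F(\cdot,y)$ at $x$ and to $F(x,\cdot)$ at $y$, with $b$ chosen as in Lemma 1. Denoting the results by $G$ and $H$, it sets

$$x^+=x-\tfrac\eta L\big(G+2L(x-z)\big),\qquad y^+=\mathcal P_{\mathcal Y}\Big(y+\tfrac\eta\lambda\big(H-2\lambda(y-\zeta)\big)\Big).\tag{5}$$

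All samples of an iteration can be drawn in one round. A *$\delta$-sweep* sets $\zeta\leftarrow y$ and performs $n_0$ iterations with accuracy $(\delta,\delta)$.

**Algorithm 1** (FP-ZO-SGDA)

1. **Input:** $x_0$, $y_0\in\mathcal Y$ and $\delta_0>0$. Set $\delta_1=\delta_0/\chi$, $\delta_2=\delta_0/(\kappa\chi)$, $T=\lceil\Delta/\delta_0\rceil$ and $\ell=\lceil\log(2\kappa(1+LD^2/\delta_0))\rceil$.
2. **Initialization:** Set $z=x_0$. Starting at $(x_0,y_0)$, perform $n_1\ell$ $\delta_1$-sweeps.
3. **Descent:** Draw $k$ uniformly from $\{0,\dots,T-1\}$. Repeat $k$ times: set $z\leftarrow x$ and perform $n_1$ $\delta_1$-sweeps.
4. **Refinement:** Draw $j$ uniformly from $\{0,\dots,n_1-1\}$. Perform $n_1\ell+j$ $\delta_2$-sweeps.
5. **Output:** Set $\zeta\leftarrow y$ and perform $n=n_0\ell$ iterations with accuracy $(\delta_2,\delta_2/\sqrt\Lambda)$. Return the average $\bar x$ of the resulting $x_1,\dots,x_n$, with weights proportional to $\theta^{n-t}$.

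### 3.2 Convergence analysis of FP-ZO-SGDA

We study the estimator first, then the iterations, and then the updates of the centers.

**Lemma 1.** Let $0<s\le\delta\le\sigma$. For a suitable $b=\widetilde{\mathcal O}(d\sigma^2/s^2)$, the estimator (4) has the form $\hat g=\mathbb E\nabla\varphi(Y')+\beta+\nu$. Here $Y'$ is a random point of $S$, $\beta$ is deterministic, and

$$\|\beta\|_S\le\delta/\kappa,\qquad\mathbb E\nu=0,\qquad\mathbb E\|\nu\|_S^2\le s^2.$$

*Proof.* Let $\|h\|_*=\max_{v,v'\in S'}\langle h,v-v'\rangle$. Then $\|A^{-\top}h\|_S\le\|h\|_*$ and $\mathbb E\|u\|_*=\omega$. By (2), $\mathbb E\|u\|_*^2\le C\omega^2$ and $\|h\|_*\le C\sqrt k\,\omega\|h\|$. Also by (2), $S'$ contains a ball of radius $c/\sqrt k$, so $\|A\|\le C\sqrt k\,\mu$.

On $S$, put $R(y')=\varphi(y')-\varphi(y)-\langle\nabla\varphi(y),y'-y\rangle$. Extend $R$ by composing it with the projection onto $S$. It is $L\mu$-Lipschitz, and $|R|\le\delta/2$. Define

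$$\varrho(u)=\tfrac12\big(R(o+Au)-R(o-Au)\big),\qquad X(U)=\sum_i\varrho(u_i)u_i.$$

An orthonormal basis recovers a linear function exactly. Hence

$$A^\top(\hat g-\nabla\varphi(y))=\frac1b\sum_jX(U_j)+\frac1b\sum_{j,i}e_{ji}u_{ji},\tag{6}$$

where, given the bases, the $e_{ji}$ are independent and centered with variance at most $\sigma^2$.

*The mean.* For Haar $U$, the divergence theorem gives $\mathbb EX(U)=A^\top\mathbb E\nabla R(o+Av)$, with $v$ uniform in the unit ball. Let $Y'=o+Av$ if this point is interior to $S$, and $Y'=y$ otherwise. The latter case has probability at most $\pi_0$. Thus $\mathbb E\nabla R(o+Av)$ differs from $\mathbb E\nabla\varphi(Y')-\nabla\varphi(y)$ by at most $\pi_0\delta$ in $\|\cdot\|_S$.

Since $\|X\|\le\sqrt k\,\delta/2$, conditioning on acceptance moves its mean by at most $2kb\pi_0\sqrt k\,\delta$ in Euclidean norm. Therefore $\|\beta\|_S\le\pi_0\delta(1+Ck^2b\omega)\le\delta/\kappa$ for large $C_1$.

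*The first sum in (6).* Conditioning at most doubles second moments, so it suffices to consider Haar bases. For a unit vector $h$, the map $U\mapsto\langle h,X(U)\rangle$ has Lipschitz constant at most $\sqrt k\,\delta/2+L\mu\|A\|\le C\sqrt k\,\delta$. It is unchanged by $u_1\mapsto-u_1$, so (F2) applies and gives subgaussian deviations of size $C\delta$. By independence and (F3),

$$\mathbb E\Big\|\frac1b\sum_jX(U_j)-\mathbb EX\Big\|_*^2\le Ck\omega^2\delta^2/b.$$

*The second sum in (6).* Index its $n=kb$ terms by $l$, and put $\Xi=\|\sum_le_lu_l\|_*$. Given the bases, the Efron–Stein inequality bounds the variance of $\Xi$ by $\sigma^2\sum_l\|u_l\|_*^2$. This has mean at most $Cn\sigma^2\omega^2$.

Let $Z_l$ be independent with $\mathbb P(Z_l>t)=t^{-2}$ for $t\ge1$, and let $\varsigma_l$ be independent random signs. By Chebyshev's inequality, $\sigma Z_l$ stochastically dominates $|e_l|$ given the bases. Symmetrization and contraction yield

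$$\mathbb E[\Xi\mid U]\le2\sigma\,\mathbb E_{Z,\varsigma}\Big\|\sum_l\varsigma_lZ_lu_l\Big\|_*.$$

For fixed $Z$, the vector on the right is rotation invariant and has mean squared length $\sum_lZ_l^2$. Minkowski's inequality, followed by truncation of $Z_l$ at $n$, gives

$$\big(\mathbb E\,(\mathbb E[\Xi\mid U])^2\big)^{1/2}\le C\sigma\omega\,\mathbb E\Big(\sum_lZ_l^2\Big)^{1/2}\le C\sigma\omega\big(\sqrt{2n\log n}+2\big).$$

After recentering, these bounds give $\mathbb E\|\nu\|_S^2\le Ck\sigma^2\omega^2\log(2kb)/b$, which proves the claim. □

For $w=(x,y)$, write $|w|^2=L\|x\|^2+\lambda\|y\|^2$. Let $\hat w=(\hat x,\hat y)=\hat w(z,\zeta)$ be the saddle point of $K$, and let $q=q(z,\zeta)$ be its value. Then

$$K(x,\hat y)\ge q+\tfrac L2\|x-\hat x\|^2,\qquad K(\hat x,y)\le q-\tfrac\lambda2\|y-\hat y\|^2.\tag{7}$$

**Lemma 2.** Suppose that Assumptions 2–4 hold. Fix the centers and perform $n\ge n_0$ iterations with accuracy $(\delta,s)$ from $w_0$.

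(i) If $s\le\delta$, then $\mathbb E|w_n-\hat w|^2\le|w_0-\hat w|^2/128+C\delta$.

(ii) If $s\le\delta/\sqrt\Lambda$, the average $\bar x$ with weights proportional to $\theta^{n-t}$ satisfies

$$\mathbb E\max_{y\in\mathcal Y}K(\bar x,y)-q\le\theta^n\big(|w_0-\hat w|^2+\lambda D^2\big)+C\delta.$$

*Proof.* Consider one iteration. Write $h=(h_x,h_y)=w^+-w$ and $V=(G+2L(x-z),\,-H+2\lambda(y-\zeta))$. For every feasible $w'$, the projection inequality gives

$$|w^+-w'|^2\le|w-w'|^2-|h|^2+2\eta\langle V,w'-w^+\rangle.\tag{8}$$

Split $V=\bar V+N$, where $N$ collects the terms $\beta+\nu$ of Lemma 1, with their signs. Let $[N]^2$ be the sum of the squared $S$-norms of its two blocks.

We have $\|\bar V_x-\nabla_xK(w^+)\|\le L(\mu+3\|h_x\|+\|h_y\|)$. Strong convexity and Young's inequality give

$$\langle\bar V_x,x^+-x'\rangle\ge K(w^+)-K(x',y^+)+\tfrac L4\|x^+-x'\|^2-11(L\|h\|^2+\delta).$$

For $v\in\mathcal Y$ with $\|v-y\|\le\mu$, strong concavity and $3L$-smoothness give

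$$\begin{aligned}\langle\nabla_yK(x^+,v),y'-y^+\rangle&\ge K(x^+,y')-K(w^+)+\tfrac\lambda2\|y'-v\|^2-\tfrac{3L}2\|y^+-v\|^2\\&\ge K(x^+,y')-K(w^+)+\tfrac{3\lambda}8\|y'-y^+\|^2-6(L\|h_y\|^2+\delta).\end{aligned}$$

The vector $-\bar V_y$ is within $L\|h_x\|+2\lambda\mu$ of an average of these gradients. This difference costs at most $\frac\lambda8\|y'-y^+\|^2+4\Lambda L\|h_x\|^2+16\delta$. With $\Gamma=K(x^+,y')-K(x',y^+)$, we obtain

$$\langle\bar V,w^+-w'\rangle\ge\Gamma+\tfrac14|w^+-w'|^2-17\Lambda|h|^2-33\delta.$$

For any vector $N$, (3) and Young's inequality imply

$$|\langle N,h\rangle|\le\delta+\frac{[N]^2}\delta+\Lambda|h|^2,\qquad|\langle N,w'-w\rangle|\le\delta+\frac{5\Lambda[N]^2}\delta+\frac{|w'-w|^2}{16}.\tag{9}$$

Insert the bound on $\bar V$ and the first part of (9) into (8), and use $|w^+-w'|^2\ge\frac12|w-w'|^2-|h|^2$. The coefficient of $|h|^2$ is nonpositive because $\eta=1/(40\Lambda)$. Hence

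$$|w^+-w'|^2+2\eta\Gamma\le(1-\tfrac\eta4)|w-w'|^2+2\eta\big(\langle N,w'-w\rangle+34\delta+[N]^2/\delta\big).\tag{10}$$

For (i), take $w'=\hat w$, so that $\Gamma\ge0$. The $\nu$-part of the inner product has conditional mean zero. Bound the $\beta$-part by the second part of (9). This gives $\mathbb E|w^+-\hat w|^2\le\theta\,\mathbb E|w-\hat w|^2+C\eta\delta$. Iterate, noting that $\theta^{n_0}\le e^{-5}<1/128$.

For (ii), apply the second part of (9) to all of $N$. Simultaneously for all $w'$, the right side of (10) is at most $\theta|w-w'|^2+\eta Z$, where $Z=70\delta+12\Lambda[N]^2/\delta$ has mean at most $C\delta$. Take $w'=(\hat x,y')$, so that $\Gamma\ge K(x^+,y')-q$. Sum with weights $\theta^{n-t}$ and divide by $2\eta\sum_t\theta^{n-t}\ge1$. Use convexity in $x$, maximize over $y'$, and take expectations. □

Let $x^*=x^*(z)$ minimize the $L$-strongly convex function $Q=\Phi+L\|\cdot-z\|^2$, and let $P(z)=Q(x^*)$. Define

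$$p=L\|x^*-z\|^2,\qquad g=P(z)-q(z,\zeta),\qquad r=\lambda\|\hat y-\zeta\|^2.$$

**Lemma 3.** Under Assumptions 3 and 4, $\Phi$ is differentiable and

$$r+\tfrac L2\|x^*-\hat x\|^2\le g\le3\chi r.\tag{11}$$

Moreover, for any $x$, with $\gamma=\max_{y\in\mathcal Y}K(x,y)-q$,

$$\|\nabla\Phi(x)\|^2\le CL\big(p+\kappa\chi(\gamma+r)\big).\tag{12}$$

*Proof.* If $y$ maximizes $F(x,\cdot)$, then $\nabla_yF(x,y)\in N_{\mathcal Y}(y)$. Assumption 4 gives $0\le\Phi(x')-F(x',y)\le\frac{\kappa L}2\|x'-x\|^2$. Thus $\Phi$ is differentiable and exceeds its linearization at $x$ by at most $\kappa L\|x'-x\|^2$. It follows that $\|\nabla Q(x)\|^2\le8\kappa L(Q(x)-P)$.

If $y'$ maximizes $K(x,\cdot)$, then $\nabla_yF(x,y')-2\lambda(y'-\zeta)\in N_{\mathcal Y}(y')$. By Assumption 4,

$$Q(x)\le K(x,y')+(1+2\chi)\lambda\|y'-\zeta\|^2.\tag{13}$$

Taking $x=\hat x$ proves the upper bound in (11). The lower bound follows from $P\ge K(x^*,\hat y)+r$ and (7).

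For general $x$, strong concavity gives $\frac\lambda2\|y'-\hat y\|^2\le K(x,y')-K(x,\hat y)\le\gamma$. Since $q\le P$, (13) yields $Q(x)-P\le13\chi(\gamma+r)$. Now use $\nabla\Phi(x)=\nabla Q(x)-2L(x-z)$ and $\frac L2\|x-x^*\|^2\le Q(x)-P$. □

For a state $(z,w)$, evaluate $\hat w$, $g$ and $r$ at $\zeta=y$, and put

$$a=|w-\hat w|^2\ge r,\qquad E(z,w)=g+a/32.$$

By (11), $L\|x-x^*\|^2\le2a+4g\le64E$.

**Lemma 4.** Under Assumptions 2–4, a $\delta$-sweep from $w$ to $w'$ satisfies

$$\mathbb EE(z,w')\le E(z,w)-\frac r2-\frac a{64}+C\delta\le\Big(1-\frac1{6\chi}\Big)E(z,w)+C\delta.\tag{14}$$

In addition, $E(z+h,w)\le2E(z,w)+5L\|h\|^2$ for every $h$.

*Proof.* Adding the inequalities (7) for two pairs of centers and applying the Cauchy–Schwarz inequality gives

$$|\hat w(z,\zeta)-\hat w(z',\zeta')|\le2|(z,\zeta)-(z',\zeta')|.\tag{15}$$

Let $u=|w'-\hat w(z,y)|^2$, and let primes mark the new state. By (15), $a'\le2u+8\lambda\|y'-y\|^2\le18u+16r$. Using $\hat y$ as a candidate maximizer for the new center gives $q(z,y')\ge q+r-u$. Therefore $E(z,w')\le g-r/2+2u$. Lemma 2(i) and (11) prove (14).

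Now move $z$ to $z+h$. Using the candidates $x^*$ and $\hat y$, together with (7), we get

$$\begin{aligned}P(z+h)&\le P(z)+2L\langle z-x^*,h\rangle+L\|h\|^2,\\q(z+h,y)&\ge q(z,y)+2L\langle z-\hat x,h\rangle-L\|h\|^2.\end{aligned}$$

By (11) and Young's inequality, the new $g$ is at most $2g+4L\|h\|^2$. By (15), the new $a$ is at most $2a+8L\|h\|^2$. □

**Theorem 1 (Convergence Results).** Suppose that Assumptions 1–4 hold and $\epsilon^2\le L\min\{\Delta,\sigma\}$. Run Algorithm 1 with $\delta_0=c_0\epsilon^2/L$, where $c_0$ is a small absolute constant. Then every deployed decision lies in $\mathbb R^{d_1}\times\mathcal Y$, and $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon^2$. The algorithm uses $\mathcal O(\kappa L\Delta\epsilon^{-2}+\kappa\ell)$ iterations and

$$\widetilde{\mathcal O}\left(\frac{d^2\kappa\chi^2\sigma^2L^3\Delta}{\epsilon^6}+\frac{d^2(\kappa^3\chi^2+\kappa^4)\sigma^2L^2}{\epsilon^4}\right)\tag{16}$$

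samples.

*Proof.* By (14), $n_1i$ consecutive $\delta$-sweeps reduce the expected potential to at most $e^{-8i}\,\mathbb EE+C\chi\delta$.

Initially $p\le\Delta$, $g\le3\kappa LD^2$ and $a\le2p+5g$. After Step 2, therefore, $\mathbb EE\le C\Delta$.

Let $P_k,p_k,E_k$ be the values after $k$ repetitions in Step 3. The next center is the current $x$, so

$$P_{k+1}\le\Phi(x^*)+L\|x^*-x\|^2\le P_k-p_k+64E_k.$$

The center moves by a vector $h$ with $L\|h\|^2\le2p_k+128E_k$. Lemma 4 gives

$$\mathbb EE_{k+1}\le e^{-8}\,\mathbb E(642E_k+10p_k)+C\delta_0\le\mathbb E\big(\tfrac14E_k+\tfrac1{256}p_k\big)+C\delta_0.$$

Consequently,

$$\mathbb E(P_{k+1}+128E_{k+1})\le\mathbb E(P_k+128E_k)-\mathbb E\big(\tfrac12p_k+32E_k\big)+C\delta_0.$$

Sum over $k<T$, using $P_0\le\Phi(x_0)$ and $P_T\ge\inf\Phi$. At the random index of Step 3, we obtain $\mathbb E(p+E)\le C\delta_0$. The center $z$, and hence $p$, stays fixed afterwards.

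The first $n_1\ell$ sweeps of Step 4 give $\mathbb EE\le C\delta_0/\kappa$. Summing the first inequality of (14) over the next $n_1$ sweeps shows that, at the random index $j$,

$$\mathbb Er\le\mathbb Ea\le\frac{C\delta_0}{\kappa n_1}+C\delta_2\le C\delta_2.$$

Since $e^{-5\ell}\lambda D^2\le\delta_2$, Lemma 2(ii) gives $\mathbb E\gamma\le C\delta_2$ at the output. By (12), $\mathbb E\|\nabla\Phi(\bar x)\|^2\le CL\delta_0\le\epsilon^2$.

By Lemma 1, an iteration with accuracy $(\delta,s)$ uses $\widetilde{\mathcal O}(d^2\sigma^2/s^2)$ samples. Steps 2–3 take $\mathcal O(\kappa(T+\ell))$ iterations with $s=\delta_0/\chi$. Step 4 takes $\mathcal O(\kappa\ell)$ iterations with $s=\delta_0/(\kappa\chi)$. Step 5 takes $\mathcal O(\Lambda\ell)$ iterations with $s=\delta_0/(\kappa\chi\sqrt\Lambda)$. Adding these costs proves (16). □

**Remark 1.** The restriction on $\epsilon$ can always be met by enlarging the bounds $\Delta$ and $\sigma$. Suppressing $L,\sigma,\Delta,D$ and logarithms, the comparison with [12] is as follows.

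| Result | Condition in $y$ | Feasible sampling | Iterations | Samples |
|---|---|---|---|---|
| [12, Theorem 2(i)] | strongly concave | no | $\kappa^2\epsilon^{-2}$ | $d^2\kappa^4\epsilon^{-6}$ |
| Theorem 1, $\chi=1$ | concave and PŁ | yes | $\kappa\epsilon^{-2}$ | $d^2(\kappa\epsilon^{-6}+\kappa^4\epsilon^{-4})$ |
| Theorem 1, $\chi=\kappa$ | PŁ | yes | $\kappa\epsilon^{-2}$ | $d^2(\kappa^3\epsilon^{-6}+\kappa^5\epsilon^{-4})$ |

## 4 Lower Bounds: Construction and Complexity Analysis

An algorithm now means any measurable randomized procedure that selects a batch of points in each round, observes one sample at each point, and finally returns $\bar x$. The points may be anywhere in $\mathbb R^d$. Auxiliary notation in this section is independent of Sections 2.1 and 3.

### 4.1 The hard instance

The instance has three levels. A primal chain has $M$ links. Each primal link is revealed by following a dual chain for $m$ links. Each of those is revealed by estimating a hidden unit vector, whose signal is visible only inside a narrow tube.

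Fix a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Fix a smooth nondecreasing $\omega$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Let $a\le1/100$ be a small absolute constant and $R$ a large one.

Take the continuous function equal to $t$ for $t\le2a$, equal to $t-1$ for $t\ge\frac12$, and linear in between. Let $V'$ be its convolution with an even mollifier supported in $[-a,a]$, and set $V(1)=0$. Then:

- $V'(t)=t$ for $t\le a$, and $V'(t)=t-1$ for $t\ge\frac34$;
- $V'\le2a$ on $(-\infty,1]$, and $V'\le-\frac18$ on $[\frac14,\frac34]$;
- $|V'(t)-t|\le1$, $|V''|\le2$ and $|V(0)|\le1$.

A *chain* is an orthonormal list $U=(u_1,\dots,u_l)$. Write $p_i=\langle u_i,p\rangle$. Say that $p$ *touches* $u_i$ if $\|p\|\le R\sqrt l$ and $p_i>a$. Let $j=j_U(p)$ be the first index with $p_j<\frac12$, or $l+1$ if there is none. For $t\in[0,1]$, define

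$$\begin{aligned}S(p;t)&=\sum_i\big(V(p_i)-\tfrac12p_i^2\big)-t\sum_{i>l/2}\omega(p_i),\\B(p)&=\|p\|^2+\sum_i\big(V'(p_i)^2-p_i^2\big),\qquad s_U(p)=\psi(100B(p))\,\mathbf 1\{j\le l\},\\h_U(p,v;t)&=\tfrac12\|(p,v)\|^2+t\lceil l/2\rceil+\psi\Big(\frac{\|(p,v)\|^2}{R^2l}\Big)S(p;t)-4a\,\psi(\|v\|^2)\,s_U(p)^2p_j.\end{aligned}$$

The last term is zero when $s_U=0$. Note that $\|p\|\le\sqrt{B(p)}+\sqrt l$.

On the open set $\{B<1/64\}$, no $p_i$ lies in $[\frac14,\frac34]$. There $j$ is locally constant, $\|p\|\le2\sqrt l$, $\|\nabla B\|\le\frac12$ and $\|\nabla^2B\|\le C$. Also $|p_j|\le\frac14$ there if $j\le l$. Hence $s_U$ and $s_U^2p_j$ are smooth, with first and second derivatives bounded by $C$. The bounds on their first derivatives do not depend on $a$.

Let $n=\lfloor d/4\rfloor$, $x\in\mathbb R^n$ and $y=(p,q,q')\in\mathbb R^{d-3n}\times\mathbb R^n\times\mathbb R^n$. Given integers $m,M\ge1$, draw the following independently:

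- a uniformly random chain $U_0=(u_{0i})$ of length $M$ in $\mathbb R^n$;
- uniformly random chains $U_k=(u_{ki})$ of length $2m$ in $\mathbb R^{d-3n}$, for $1\le k\le M$;
- uniformly random unit vectors $\theta_{kj}\in\mathbb R^n$, for $k\le M$ and $j\le2m$, viewed as chains of length one;
- an $n\times n$ matrix $W$ with independent $\mathcal N(0,1/n)$ entries.

Put $\tilde x=\sqrt{\Lambda/m}\,x$ and $v=\sqrt\Lambda\,(q'-Wq)$. Write $[G]_s(z)=s^2G(z/s)$ for $s>0$, and $[G]_0(z)=\frac12\|z\|^2$. Define

$$G_k(p,q,v;t)=h_{U_k}(p,0;t)+\big[h_{\theta_{kj}}(\,\cdot\,;\tfrac12+4ap_j)\big]_{s_{U_k}(p)}(q,v),\qquad j=j_{U_k}(p),\tag{17}$$

$$F^\circ(x,y)=m\,h_{U_0}(\tilde x,0;0)-\big[G_k(\,\cdot\,;\tfrac12-4a\tilde x_k)\big]_{s_{U_0}(\tilde x)}(p,q,v),\qquad k=j_{U_0}(\tilde x).\tag{18}$$

Let $\mathcal Y$ be the ball of radius $R_1\sqrt m$ about the origin, for a large absolute constant $R_1$. Set

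$$F=F^\circ+\tfrac12\Big(1-\psi\big(\|y\|^2/(4R_1^2m)\big)\Big)\|v\|^2.$$

The added term vanishes near $\mathcal Y$ and prevents distant queries from revealing $W$. Finally, take $f(x,y,\xi)=\xi$ and $\mathcal D(x,y)=\mathcal N(F(x,y),\sigma_0^2)$.

### 4.2 Complexity analysis

We first verify the assumptions and then bound the rate at which the hidden vectors can be found.

**Lemma 5.** For suitable $a,R$ and every $t\in[0,1]$, the following hold.

(i) We have $h_U=\frac12\|\cdot\|^2+t\lceil l/2\rceil+h^0+th^1$, where $h^0,h^1$ vanish outside the ball of radius $R\sqrt l$ and have Hessians bounded by $C$. Also $\nabla^2_{vv}h_U\succeq\frac12I$.

(ii) We have $\min h_U=0$ and $h_U\le Cl\|\nabla h_U\|^2$.

(iii) If $p$ does not touch $u_l$, then $\|\nabla h_U(p,v;t)\|\ge2a$.

*Proof.* In this proof, $C_0$ denotes constants independent of $a$ and $R$. On the ball of radius $R\sqrt l$, we have $|S|\le C_0Rl$, $\|\nabla S\|\le C_0\sqrt l$ and $\|\nabla^2S\|\le C_0$. The term containing $S$ therefore has gradient at most $C_0\sqrt l$, Hessian at most $C_0$, and $vv$-block at most $C_0/R$. The last term of $h_U$ is supported in $\|(p,v)\|^2\le5l$. Its gradient and $vv$-block are at most $C_0a$. This proves (i).

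If $\|(p,v)\|^2\ge R^2l/2$, then for large $R$ we have $\|\nabla h_U\|\ge\frac12\|(p,v)\|\ge1$ and $h_U\le C\|(p,v)\|^2$.

Otherwise the radial cutoff equals $1$, and $h_U\le Cl$. Put $\Gamma^2=B(p)+\|v\|^2$. Since $\omega'\ge0$ is supported where $V'<0$, the gradient of $h_U$ without its last term has norm at least $\Gamma$. There are three cases.

- If $\Gamma^2\ge1/200$, then $\|\nabla h_U\|\ge\Gamma-C_0a\ge2a$ for small $a$.
- If $\Gamma^2<1/200$ and $j\le l$, then $\langle\nabla_ph_U,u_j\rangle=V'(p_j)-4a\le-2a$.
- If $\Gamma^2<1/200$ and $j=l+1$, then $p$ touches $u_l$, and locally $h_U=\frac12\|p-\sum_iu_i\|^2+\frac12\|v\|^2$.

This proves (iii) and the inequality in (ii). The function $h_U$ is coercive, and its only critical point has value zero. □

**Lemma 6.** There is an absolute constant $C_*$ such that, if $\|W\|\le3$, then $F$ is $C_*\Lambda$-smooth on $\mathbb R^d$. On $\mathcal Y$, it satisfies the curvature and PŁ conditions with $\rho=C_*$ and $\tau=1/(C_*m)$. Its primal function is $\Phi(x)=m\,h_{U_0}(\tilde x,0;0)$, and $\Phi(0)-\inf\Phi\le mM$.

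*Proof.* Suppose that $H$ has a $C$-Lipschitz gradient and vanishes outside the ball of radius $r\ge1$. With $\tilde z=z/s$, the first derivatives of $s^2H(z/s)$ are $s\nabla H$ and $s(2H-\langle\nabla H,\tilde z\rangle)$. They tend to zero uniformly as $s\downarrow0$. Almost everywhere, its $zz$, $sz$ and $ss$ derivatives are

$$\nabla^2H,\qquad\nabla H-\nabla^2H\,\tilde z,\qquad2H-2\langle\nabla H,\tilde z\rangle+\tilde z^\top\nabla^2H\,\tilde z.$$

These are bounded by $C$, $Cr$ and $Cr^2$. The same block bounds hold after substituting $s=s_U(p)$ and, if needed, multiplying by $\frac12\pm4ap_j$.

Apply this to (17) with $r=R$. Then $G_k-\frac12\|\cdot\|^2-tm$ is the sum of a function of $p$ that is affine in $t$ and a function of $(p,q,v)$. Each has a $C$-Lipschitz gradient and support radius $C\sqrt m$ in its own variables.

Apply the calculation again to these pieces in (18), with $z=(p,q,v)$. The $zz$, $\tilde xz$ and $\tilde x\tilde x$ blocks of $F^\circ$ are bounded by $C$, $C\sqrt m$ and $Cm$. The linear map $y\mapsto z$ has norm at most $C\sqrt\Lambda$, and its inverse has norm at most $4$. Thus $F^\circ$ is $C\Lambda$-smooth. So is the term added to define $F$.

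For fixed $x$, the function $-F^\circ$ is $\frac12$-strongly convex in $v$, and its Hessian in $z$ is bounded by $C$. Hence $-F^\circ+C\|(p,q)\|^2$ is convex in $z$, and therefore in $y$. This is the curvature condition.

Let $J(p,q,v)$ be the second term of (17). It is nonnegative and $C$-smooth, so $\|\nabla J\|^2\le CJ$. Lemma 5(ii), which is invariant under $[\,\cdot\,]_s$, gives $J\le C\|\nabla_{(q,v)}G_k\|^2$. It follows that $\|\nabla_ph_{U_k}(p,0;t)\|\le C\|\nabla G_k\|$. Since $\nabla_vh_U=0$ at $v=0$, Lemma 5(ii) now yields

$$0\le G_k\le Cm\|\nabla G_k\|^2.$$

The same holds for $[G_k]_s$, which vanishes at a point with $\|y\|\le\sqrt{2m}$. This identifies $\Phi$ and gives $\Phi-F\le Cm\|\nabla_yF\|^2$ on $\mathcal Y$.

On the boundary of $\mathcal Y$, for large $R_1$,

$$-\langle\nabla_yF,y\rangle\ge\|z\|^2-C\sqrt m\,\|z\|\ge0.$$

So the distance in Assumption 4 equals $\|\nabla_yF\|$ throughout $\mathcal Y$. Finally, $\Phi(0)=mMV(0)\le mM$ and $\inf\Phi=0$. □

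Order the *stages* $\iota=(k,j)$, with $k\le M$ and $j\le m$, lexicographically. A query *enters block $k$* if $s_0:=s_{U_0}(\tilde x)>0$ and $j_{U_0}(\tilde x)=k$. In that case, put $\tilde p=p/s_0$. It *enters stage* $(k,j)$ if in addition $s_1:=s_{U_k}(\tilde p)>0$ and $j_{U_k}(\tilde p)=j$. In that case, put $(\tilde q,\tilde v)=(q,v)/(s_0s_1)$. A query is *$\iota$-blind* if:

- **(B1)** $\tilde x$ touches no $u_{0i}$ with $i\ge k$;
- **(B2)** if it enters block $k$, then $\tilde p$ touches no $u_{ki}$ with $i\ge j$;
- **(B3)** if it enters stage $\iota$, then $\tilde q$ does not touch $\theta_\iota$.

Let $\iota^-$ be the preceding stage. Entering block $k>1$ requires touching $u_{0,k-1}$. Entering $(k,j)$ with $j>1$ requires touching $u_{k,j-1}$. Hence an $\iota^-$-blind query does not enter $\iota$ and is also $\iota$-blind.

Consider an algorithm that draws at most $N$ samples. Append $(\bar x,0)$ as an unanswered query in an extra round. Let $T_\iota$ be the first round containing a query that is not $\iota$-blind, or $\infty$ if there is none. For the first stage, set $T_{\iota^-}=1$. Define

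$$b_\iota=4as_0s_1\,\psi(\|\tilde v\|^2)\,\psi(100\|\tilde q\|^2)^2\,q$$

at queries entering $\iota$, and $b_\iota=0$ elsewhere. Let $\Sigma_\iota=\sigma_0^{-2}\sum b_\iota b_\iota^\top$, summed over the queries in rounds before $T_\iota$. Only rounds in $[T_{\iota^-},T_\iota)$ contribute.

**Lemma 7.** Let $\alpha=a^2n/(4R^2)$ and $n\ge C(M+m)\log(2MmN)$. With probability at least $9/10$, every stage with $T_\iota<\infty$ satisfies $\log\det(I+\Sigma_\iota/\alpha)>\alpha$.

*Proof.* Fix $\iota=(k,j)$. Condition on the following *past*: the algorithm's seed, $W$, the vectors $u_{0i}$ with $i<k$, all vectors of the blocks before $k$, and $u_{ki},\theta_{ki}$ with $i<j$.

Suppose that a point $p$ touches none of the members $u_i$, $i\ge j$, of a chain. If $\|p\|>R\sqrt l$, its radial cutoff and $s_U(p)$ vanish. Otherwise $p_i\le a$ for $i\ge j$. Then $j_U(p)\le j$, and $S,B,j_U$ are unchanged if those $p_i$ are replaced by zero in their formulas, keeping $\|p\|$ fixed.

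Consequently, under (B1), entry into block $k$ and the point $\tilde p$ are given by formulas involving only the past. Under (B1) and (B2), so are entry into $\iota$, $\tilde q$ and $b_\iota$.

It remains to track $\tilde x_k$ and $\tilde p_j$. In (18), the term $-4ams_0^2\tilde x_k$ cancels against the contribution of the term $tm$ of $G_k$. In (17), the term $-4as_1^2\tilde p_j$ cancels against the contribution of the term $t$ of $h_{\theta_\iota}$. All other occurrences multiply cut-off $\omega$-terms, which vanish under (B2) and (B3), since $j\le m$. Thus, on $\iota$-blind queries,

$$F=F_\iota+\langle\theta_\iota,b_\iota\rangle,\tag{19}$$

where $F_\iota$ is determined by the past.

Define an auxiliary run with the same noise, in which every query is answered using (19) and the formulas involving only the past. Its queries agree with those of the true run through round $T_\iota$.

The auxiliary run is independent of $u_{0i}$, $i\ge k$, and of $u_{ki}$, $i\ge j$. Each of these vectors is uniform on the sphere of a subspace of dimension at least $n/2$. By the spherical cap bound, some query violates (B1) or (B2) with probability at most

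$$(N+1)\big(Me^{-cn/M}+2me^{-cn/m}\big).$$

For (B3) we use the method of mixtures, as in [1]. Fix a query index. Let $\mathcal L(\theta)$ be the likelihood of the auxiliary answers from the rounds before that query, and let $\Sigma$ be the corresponding matrix. The function $\log\mathcal L$ is quadratic with Hessian $-\Sigma$. Hence

$$\int\mathcal L(\vartheta)\,\mathcal N(0,I/\alpha)(d\vartheta)=\det(I+\Sigma/\alpha)^{-1/2}\max_\vartheta\mathcal L(\vartheta)e^{-\alpha\|\vartheta\|^2/2}.$$

On the event $\log\det(I+\Sigma/\alpha)\le\alpha$, this is at least $e^{-\alpha}\mathcal L(\theta_\iota)$. Under the mixture law, the query is independent of $\theta_\iota$, so it touches $\theta_\iota$ with probability at most $e^{-na^2/(2R^2)}=e^{-2\alpha}$. In the auxiliary run, touching and the determinant event therefore occur together with probability at most $e^{-\alpha}$. A union bound over queries and stages finishes the proof. □

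**Lemma 8.** Suppose that $N\le Mm\Lambda n^2\sigma_0^2$ and $n\ge2\log N$. Let $k_0=\lceil CMm^3\Lambda^3\rceil$ for a large $C$. With probability at least $9/10$, there is a subspace of dimension at most $k_0$ lying within $5/\sqrt\Lambda$ of the $q$-component of every sampled query with $\|v\|\le1$.

*Proof.* Condition on the seed and on all hidden vectors. The matrix $W$ enters $F$ in two places. One is a cut-off multiple of $\|v\|^2$, supported in $\|y\|\le C\sqrt m$. The other has bounded $v$-gradient and is supported in $\|q\|\le R$. Hence, at every query,

$$\|\nabla_WF\|_{\mathrm F}\le Cm\Lambda(1+\|W\|).$$

Apply the Gaussian logarithmic Sobolev inequality to the transcript density $\mathcal L_W$ as a function of $W$, and integrate over transcripts. The score is a sum of martingale differences, so the mutual information satisfies

$$\mathcal I(W;\text{transcript})\le\frac1{2n}\mathbb E\|\nabla_W\log\mathcal L_W\|_{\mathrm F}^2\le\frac{CNm^2\Lambda^2}{n\sigma_0^2}\le CMm^3\Lambda^3n.$$

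If the conclusion fails, greedy selection yields $k_0$ queries with $\|v\|\le1$, each with $q$ farther than $5/\sqrt\Lambda$ from the span of its predecessors. Call the existence of such a list $\mathcal B$.

Suppose for the moment that $W$ is independent of the transcript, and expose the vectors $Wq$ successively along a fixed list. A centered ball has the largest Gaussian measure among its translates. So each condition $\|v\|\le1$ has conditional probability at most

$$\mathbb P\big(\|\mathcal N(0,I_n)\|\le\sqrt n/5\big)\le(e/25)^{n/2}\le e^{-n}.$$

Under independence, $\mathcal B$ thus has probability at most $(Ne^{-n})^{k_0}\le e^{-nk_0/2}$. By data processing, its true probability is at most $2(\mathcal I+\log2)/(nk_0)\le1/10$. □

**Theorem 2 (Lower Bounds).** There are absolute constants $c,C$ with the following property. Suppose that $C\tau\le\rho\le L$, $\sigma>0$, $\epsilon^2\le cL\Delta$, $N\ge1$ and

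$$d\ge C\kappa^3L\Delta\epsilon^{-2}\log(2dN).$$

Consider an algorithm that draws at most $N$ samples in at most $T$ rounds. Assume that

$$N\le c\,\frac{d^2\kappa\chi^2\sigma^2L^3\Delta}{\epsilon^6}\qquad\text{or}\qquad T\le c\,\frac{\chi L\Delta}{\epsilon^2}.$$

Then there is an instance with $d_1=\lfloor d/4\rfloor$ and $x_0=0$, satisfying Assumptions 1–4, on which $\|\nabla\Phi(\bar x)\|\ge2\epsilon$ with probability at least $1/2$. In particular, $\mathbb E\|\nabla\Phi(\bar x)\|^2>\epsilon^2$.

*Proof.* Here $\Lambda=L/\rho$. Choose

$$m=\Big\lfloor\frac\chi{C_*^2}\Big\rfloor,\qquad A=\frac{C_*\epsilon^2}{a^2mL},\qquad M=\Big\lfloor\frac\Delta{Am}\Big\rfloor,\qquad r=\sqrt{\frac{C_*A}\rho},\qquad\sigma_0=\frac\sigma A.$$

Use the objective $AF(\cdot/r)$, the constraint set $r\mathcal Y$, and Gaussian noise of variance $\sigma^2$. By Lemma 6, Assumptions 1–4 hold whenever $\|W\|\le3$. This event has probability at least $1-e^{-n/2}\ge9/10$. Moreover, $m=\Theta(\chi)$, $M=\Theta(L\Delta\epsilon^{-2})$, and

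$$Mm\Lambda n^2\sigma_0^2=\Theta\big(d^2\kappa\chi^2\sigma^2L^3\Delta\epsilon^{-6}\big).\tag{20}$$

If the output is $(M,m)$-blind, Lemma 5(iii) gives

$$\|\nabla\Phi(\bar x)\|\ge2a\sqrt{m\Lambda}\,A/r=2\epsilon.$$

An output with smaller gradient therefore requires every $T_\iota$ to be finite. Suppose that this happens and that the event of Lemma 7 holds. Then every $\Sigma_\iota$ is nonzero, so $T_\iota>T_{\iota^-}$. At least $Mm$ sampling rounds have been used, which contradicts the assumed bound on $T$.

Under the assumed bound on $N$, suppose also that the event of Lemma 8 holds. Let $N_\iota$ count the samples in rounds $[T_{\iota^-},T_\iota)$. A nonzero $b_\iota$ equals $q$ times a factor in $(0,1]$, and it requires $\|q\|,\|v\|\le1$. Apply Fischer's determinant inequality to the subspace of Lemma 8 and its orthogonal complement:

$$\alpha<\log\det(I+\Sigma_\iota/\alpha)\le k_0\log\Big(1+\frac N{\sigma_0^2\alpha}\Big)+\frac{25N_\iota}{\Lambda\sigma_0^2\alpha}.$$

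We have $N/\sigma_0^2\le Mm\Lambda n^2$ and $k_0\le C\kappa^3L\Delta\epsilon^{-2}$. The condition on $d$ therefore makes the first term at most $\alpha/2$. Hence $N_\iota\ge\Lambda\sigma_0^2\alpha^2/50$. Summing over the $Mm$ stages and using (20) contradicts the bound on $N$ for small $c$.

In either case, conditionally on $\|W\|\le3$, the probability that $\|\nabla\Phi(\bar x)\|<2\epsilon$ is at most $2/9$. Some fixed instance therefore has the stated property. □

**Remark 2.** Let $\rho\ge C\tau$ and $\epsilon^2\le\min\{L\sigma,cL\Delta/\kappa^3\}$, and let $d$ be as large as Theorem 2 requires. Then the two theorems determine the sample complexity as

$$\widetilde\Theta\big(d^2\kappa\chi^2\sigma^2L^3\Delta\epsilon^{-6}\big).$$

In this regime, permission to deploy infeasible decisions saves at most logarithmic factors. For $\rho=L$, the iteration bound $\mathcal O(\kappa L\Delta\epsilon^{-2})$ is also optimal among algorithms whose sample budget satisfies the condition on $d$.

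Theorem 2 does not cover $\rho<C\tau$ or low dimension, and we do not claim that the $\epsilon^{-4}$ term of (16) is optimal. The bounds count samples and sampling rounds; they exclude the arithmetic needed for projections and for the position in (F1).
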